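# A Short Proof of the Variance Bounds for Policy Gradient with Random Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stopping a trajectory at a geometric time removes the truncation bias of policy gradient (PG) estimators. The main theorem of Yuan, Tretynko, Rossi and Hannagan bounds the second moments of five such estimators: UGPOMDP, Q-PGT, RPG, α-UGPOMDP and α-QPGT. Its proof treats the five cases in turn. We show that all five bounds follow from one double sum, which factors into geometric series. The assumptions are unchanged, and each constant is equal to or smaller than the original one. We also deduce the $\mathcal O(\epsilon^{-4})$ sample complexity. All proofs are self-contained.

## 1 Introduction

PG methods [1, 10, 11] maximize a discounted return by stochastic gradient ascent. The return has infinitely many terms, so an estimator built from a fixed number of steps is biased. A random horizon avoids this, as in the RPG method of Zhang et al. [14]. Yuan et al. [13] place RPG in a family called α-UPG, in which a parameter α divides the discount between the rewards and the stopping rule.

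The convergence theory of this family rests on a second moment bound, Theorem 6 of [13], stated in full there as Theorem 8. Its proof conditions on the horizon, bounds the resulting finite sums, and then averages over the horizon. The two types of estimator require different calculations. Each calculation divides by $1-\gamma^\alpha$, so the case $\alpha=0$ requires two more.

We average over the horizon first, one pair of time steps at a time. The resulting weight is a function of the earlier time multiplied by a function of the lag, and both functions are geometric. No truncated sum has to be evaluated, and no value of α is special.

### 1.1 Outline and Contributions

§ 2 fixes the setting. In § 3 we write all five estimators in one form and state Lemma 2, which bounds any sum of that form. In § 4.1 we obtain the full theorem of [13] by two substitutions into this lemma. In § 4.2 we deduce the sample complexity results [13, Corollaries 2 and 3].

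Appendices A and B discuss limitations and earlier work. The proofs are in Appendices C to E, and the central calculation is the single display (12).

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

Consider an MDP with transition kernel $\mathcal P$, rewards $|r(s,a)|\le r_{\max}$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. A policy $\pi^\theta$, with $\theta\in\mathbb R^d$, generates an infinite trajectory through $a_t\sim\pi^\theta(\cdot\mid s_t)$ and $s_{t+1}\sim\mathcal P(\cdot\mid s_t,a_t)$. Write $r_t=r(s_t,a_t)$, and write $\mathbb E_\mu$ for the expectation when $s_0\sim\mu$. The objective and the state visitation distribution are

$$J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_\rho[r_t],\qquad d^\theta_\rho=(1-\gamma)\sum_{k\ge0}\gamma^k\,{\Pr}_\rho(s_k\in\cdot\,).$$

We set $J^\star=\sup_\theta J(\theta)$ and $0^0=1$.

### 2.2 Policy gradient

The score and the accumulated score are

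$$z_t=\nabla\log\pi^\theta(a_t\mid s_t),\qquad v_t=z_0+\dots+z_t .$$

As in [13], we use the usual convention that derivatives in θ pass through integrals over finitely many steps. The hypothesis on the policy is Assumption 5 of [13], which comes from [8].

**Assumption 1 (Expected Lipschitz and smooth policy).** For some $G,F>0$, all θ and all states $s$,

$$\mathbb E_{a\sim\pi^\theta(\cdot\mid s)}\|\nabla\log\pi^\theta(a\mid s)\|^2\le G^2,\qquad \mathbb E_{a\sim\pi^\theta(\cdot\mid s)}\|\nabla^2\log\pi^\theta(a\mid s)\|\le F .$$

The second inequality is used only in § 4.2. We need two classical facts, proved in Appendix C.

**Lemma 1.** *Under Assumption 1, $\mathbb E_\mu\|v_t\|^2\le(t+1)G^2$ for every initial distribution μ, and*

$$\nabla J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_\rho[r_tv_t]=\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\,\mathbb E_{d^\theta_\rho}[r_tz_0].\tag{1}$$

## 3 Unbiased Policy Gradient Estimators as Weighted Sums

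### 3.1 One form for the five estimators

Fix $\alpha\in[0,1)$. Draw $H-1\sim\mathrm{Geom}(1-\gamma^{1-\alpha})$ independently of the trajectory, so that $\Pr(H>t)=\gamma^{(1-\alpha)t}$ for $t\ge0$. Each estimator in the theorem of [13] has the form

$$g=\sum_{t\ge0}w_tY_t,\qquad w_t=\gamma^{\alpha t}\,\mathbf 1\{t<H\},\tag{2}$$

with one of two choices of summand:

$$\text{α-UGPOMDP:}\qquad Y_t=r_tv_t,\qquad s_0\sim\rho;\tag{3}$$

$$\text{α-QPGT:}\qquad Y_t=\frac{r_tz_0}{1-\gamma},\qquad s_0\sim d^\theta_\rho.\tag{4}$$

UGPOMDP is (3) with $\alpha=0$. Q-PGT and RPG are (4) with $\alpha=0$ and $\alpha=\frac12$, respectively. To sample $s_0$ in (4), one runs the policy from ρ for an independent $\mathrm{Geom}(1-\gamma)$ number of steps and then resets the clock.

The batch estimator $\widehat G(\theta)$ is the average of $m$ independent copies of $g$. PG with stepsize η is the iteration

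$$\theta^{(k+1)}=\theta^{(k)}+\eta\,\widehat G(\theta^{(k)}).\tag{5}$$

### 3.2 Moments of a weighted sum

Put

$$\beta=\gamma^{1+\alpha},\qquad A=\frac1{1-\gamma},\qquad B=\frac1{1-\beta},$$

$$\kappa_0=(1+\gamma)AB,\qquad \kappa_1=(1+\gamma)AB^2+\gamma A^2B.\tag{6}$$

The next lemma involves no MDP. Its proof is in Appendix D.

**Lemma 2.** *Let $(Y_t)_{t\ge0}$ be a sequence of random vectors independent of $H$, with $\mathbb E\|Y_t\|^2\le c_0+c_1(t+1)$ for constants $c_0,c_1\ge0$. Then the sum (2) satisfies*

$$\mathbb E[g]=\sum_{t\ge0}\gamma^t\,\mathbb E[Y_t],\qquad \mathbb E\|g\|^2\le c_0\kappa_0+c_1\kappa_1 .$$

## 4 Sample Complexity Analysis

### 4.1 The second moment bound

For $0<\alpha<1$, the constants of [13] are the values at $x=\gamma^\alpha$ of

$$f_1(x)=\frac{(1-x)^2-(1-x)(x-\gamma)-(x-\gamma)^2}{(1-\gamma)^2(1-x)^3}+\frac{x(x-\gamma)\big((1-x)+(1-\gamma x)\big)}{(1-x)^3(1-\gamma x)^2},\tag{7}$$

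$$f_2(x)=\frac{(1-\gamma)-2(x-\gamma)}{(1-\gamma)(1-x)^2}+\frac{x(x-\gamma)}{(1-x)^2(1-\gamma x)}.\tag{8}$$

**Theorem 3 (Theorems 6 and 8 in Yuan et al. [13]).** *Under Assumption 1, for every θ, every $\alpha\in[0,1)$ and every $m\ge1$, the estimator $\widehat G(\theta)$ is unbiased and*

$$\mathbb E\|\widehat G(\theta)\|^2\le\Big(1-\frac1m\Big)\|\nabla J(\theta)\|^2+\frac\nu m,\tag{9}$$

*where $\nu=G^2r_{\max}^2\kappa_1$ for α-UGPOMDP and $\nu=G^2r_{\max}^2A^2\kappa_0$ for α-QPGT. These values compare with those of [13] as follows.*

| Estimator | $\nu/(G^2r_{\max}^2)$ here | | $\nu/(G^2r_{\max}^2)$ in [13] |
|---|---|---|---|
| UGPOMDP | $(1+2\gamma)A^3$ | $\le$ | $3A^3$ |
| Q-PGT | $(1+\gamma)A^4$ | $\le$ | $2A^4$ |
| RPG | $(1+\gamma)A^3/(1-\gamma\sqrt\gamma)$ | $\le$ | $2A^3/(1-\gamma\sqrt\gamma)$ |
| α-UGPOMDP, $\alpha>0$ | $\kappa_1$ | $=$ | $f_1(\gamma^\alpha)$ |
| α-QPGT, $\alpha>0$ | $A^2\kappa_0$ | $=$ | $A^2f_2(\gamma^\alpha)$ |

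The proof is in Appendix E.1. The last two rows show that the poles of (7) and (8) at $x=1$ cancel.

**Remark 1.** The constants leave little room for improvement. Take one state, $r\equiv r_{\max}$ and $\pi^\theta=\mathcal N(\theta,G^{-2})$. The scores are then independent and centered, with variance $G^2$. For α-QPGT all the $Y_t$ coincide, and (9) is an equality. For α-UGPOMDP, $\mathbb E[Y_tY_u]=G^2r_{\max}^2(\min(t,u)+1)$, so summing as in (12) gives $\mathbb E[g^2]=G^2r_{\max}^2(1+\gamma)AB^2$. Since $A\le(1+\gamma)B$, our ν is at most $1+\gamma$ times this value.

### 4.2 Convergence to a stationary point

Let $L=r_{\max}(G^2+F)A^2$ and $\Delta=J^\star-J(\theta^{(0)})$. Let $\theta_U$ be drawn uniformly from the first $K$ iterates $\theta^{(0)},\dots,\theta^{(K-1)}$ of (5).

**Corollary 4 (Corollaries 2 and 3 in Yuan et al. [13]).** *Suppose that Assumption 1 holds, and take ν from either column of the table. If $\eta>0$ and $\lambda=2-L\eta(1-1/m)>0$, then*

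$$\mathbb E\|\nabla J(\theta_U)\|^2\le\frac{2\Delta}{\lambda\eta K}+\frac{L\nu\eta}{\lambda m}.\tag{10}$$

*In particular, $\mathbb E\|\nabla J(\theta_U)\|^2\le\epsilon^2$ whenever*

$$1\le m\le\frac{2\nu}{\epsilon^2},\qquad \eta=\frac{\epsilon^2m}{2L\nu},\qquad Km\ge\frac{8L\nu\Delta}{\epsilon^4}.\tag{11}$$

The proof is in Appendix E.2. One copy of $g$ uses $\mathbb E[H]=1/(1-\gamma^{1-\alpha})$ steps on average, and (4) uses a further $\gamma A$ steps on average to sample $s_0$. Multiplying by $Km$ gives the expected sample complexities below. As in [13], the factors $\Delta,G,F,r_{\max}$ are suppressed.

- UGPOMDP: $\mathcal O\big((1-\gamma)^{-6}\epsilon^{-4}\big)$.
- Q-PGT: $\mathcal O\big((1-\gamma)^{-7}\epsilon^{-4}\big)$.
- RPG: $\mathcal O\big((1-\gamma)^{-5}(1-\sqrt\gamma)^{-1}(1-\gamma\sqrt\gamma)^{-1}\epsilon^{-4}\big)$.

## 5 Conclusions

The five second moment bounds for α-UPG are instances of one inequality. The horizon enters through the products $\mathbb E[w_tw_u]$. The estimator enters through the growth of $\mathbb E\|Y_t\|^2$, which is bounded for α-QPGT and at most linear for α-UGPOMDP. Lemma 2 applies unchanged to any other summands that are independent of the horizon and have such growth.

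## A Limitations

Our contribution is a proof. The α-UPG family, the theorem and the rates are due to [13]. The smaller constants in the first three rows of the table can also be extracted from the calculations there by omitting the final rounding. As in [13], the horizon must be independent of the trajectory, and the guarantee concerns first-order stationarity only.

## B Related Work

**Comparison with Yuan et al. [13].** Their Appendix G.1 is the only earlier proof of the full theorem that we know. The differences are as follows.

- Their five parts are replaced by one calculation, valid for every $\alpha\in[0,1)$.
- Their Lemma 7 evaluates a truncated arithmetico-geometric sum and series with quadratic and cubic coefficients. We need only the geometric series and its first derivative.
- Their separate unbiasedness calculations are replaced by (1) and the identity $\mathbb E[w_t]=\gamma^t$.
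- The constants appear directly in the form (6). The algebra at the end of Appendix E.1 serves only to recognize (7) and (8).

Our bound on $\langle Y_t,Y_u\rangle$, once summed, amounts to their weighted Cauchy–Schwarz step. This is why the constants agree exactly. The saving comes from the order of averaging and the change to the variables $(k,j)$ in (12).

**Comparison with randomized truncation.** Estimating discounted costs by random stopping is an old idea in simulation [4]. Writing a stopped sum with survival indicators and expanding its square is also standard. See McLeish [6], Rhee and Glynn [9], and especially Cui et al. [3, proof of Lemma 1], whose exponential Lévy example also separates the earlier time from the lag. We borrow this device. What we add is Lemma 2 and the observation that it gives every case of the theorem of [13] without loss.

**Vanilla policy gradient.** Formula (1) is the policy gradient theorem [1, 10, 11]. The bound on $v_t$ underlies the $(1-\gamma)^{-3}$ variance bounds for fixed-horizon GPOMDP in [8, 12]. In Appendix E.2, the Hessian estimate is that of [12, Lemma 4.4], and the ascent argument is the standard one for nonconvex stochastic gradient methods [5]. We reprove these facts for completeness and claim no novelty for them.

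**Recent work with geometric horizons.** Paczolay et al. [7] and Cesani et al. [2] use the estimator (3) with $\alpha=0$. The former obtain bounded variance from a second moment condition on the score. The latter state the variance bound $4r_{\max}^2C_1^2/(1-\gamma)^3$ for scores bounded pointwise by $C_1$. Neither statement covers $\alpha>0$ or the estimators (4). We compare only with these statements, not with their proofs.

## C Gradient Derivation

*Proof of Lemma 1.* Condition on $s_0,a_0,\dots,s_t$. Then $v_{t-1}$ is fixed (with $v_{-1}=0$), while $z_t$ has mean $\nabla\int\pi^\theta(a\mid s_t)\,da=0$ and second moment at most $G^2$. Hence $\mathbb E_\mu\|v_t\|^2\le\mathbb E_\mu\|v_{t-1}\|^2+G^2$, which gives the first claim.

When $s_0\sim\rho$, the gradient of the log-density of $(s_0,a_0,\dots,s_t,a_t)$ is $v_t$. Thus $\nabla\mathbb E_\rho[r_t]=\mathbb E_\rho[r_tv_t]$. This has norm at most $r_{\max}G\sqrt{t+1}$ for all θ, so $J$ may be differentiated term by term. Expanding $v_n$ and using the Markov property,

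$$\nabla J(\theta)=\sum_{n\ge0}\gamma^n\,\mathbb E_\rho[r_nv_n]=\sum_{t,k\ge0}\gamma^{t+k}\,\mathbb E_\rho[r_{k+t}z_k]=\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\,\mathbb E_{d^\theta_\rho}[r_tz_0].$$

The rearrangement is valid because $\mathbb E_\rho\|r_{k+t}z_k\|\le r_{\max}G$. □

## D Proofs of Section 3

*Proof of Lemma 2.* We have $\mathbb E[w_t]=\gamma^{\alpha t}\Pr(H>t)=\gamma^t$. Since $\sum_t\gamma^t\,\mathbb E\|Y_t\|<\infty$, independence and Fubini's theorem give the mean of $g$.

Index the pairs $t,u\ge0$ bijectively by the earlier time $k=\min(t,u)\ge0$ and the lag $j=t-u\in\mathbb Z$. Then

$$\frac{t+u}2=k+\frac{|j|}2,\qquad \mathbb E[w_tw_u]=\gamma^{\alpha k}\,\mathbb E[w_{k+|j|}]=\beta^k\gamma^{|j|}.$$

Expand $\|g\|^2$ and use $\langle Y_t,Y_u\rangle\le\frac12(\|Y_t\|^2+\|Y_u\|^2)$. The terms are now nonnegative, so we may take expectations term by term:

$$\begin{aligned}\mathbb E\|g\|^2&\le\sum_{t,u\ge0}\mathbb E[w_tw_u]\,\frac{\mathbb E\|Y_t\|^2+\mathbb E\|Y_u\|^2}2\\&\le\sum_{k\ge0}\sum_{j\in\mathbb Z}\beta^k\gamma^{|j|}\Big(c_0+c_1(k+1)+c_1\frac{|j|}2\Big)=c_0\kappa_0+c_1\kappa_1 .\end{aligned}\tag{12}$$

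The last equality uses the geometric series and its derivative:

$$\sum_{k\ge0}\beta^k=B,\quad\sum_{k\ge0}(k+1)\beta^k=B^2,\quad\sum_{j\in\mathbb Z}\gamma^{|j|}=(1+\gamma)A,\quad\sum_{j\in\mathbb Z}\frac{|j|}2\gamma^{|j|}=\gamma A^2.\qquad\square$$

## E Proofs of Section 4

### E.1 Proof of Theorem 3

*The bound.* By Lemma 1 and Assumption 1, Lemma 2 applies with

$$(c_0,c_1)=(0,\;G^2r_{\max}^2)\ \text{ for (3)},\qquad (c_0,c_1)=(G^2r_{\max}^2A^2,\;0)\ \text{ for (4)}.$$

In both cases it gives $\mathbb E\|g\|^2\le\nu$ and, by (1), $\mathbb E[g]=\nabla J(\theta)$. The expansion of $m^2\,\mathbb E\|\widehat G(\theta)\|^2$ has $m$ diagonal terms, each at most ν, and $m(m-1)$ cross terms, each equal to $\|\nabla J(\theta)\|^2$. This proves (9).

*The table.* For the first three rows, substitute $B=A$ or $B=1/(1-\gamma\sqrt\gamma)$ into (6). The last two rows are identities between rational functions. To check them, let $x=\gamma^\alpha$ and $y=1-x>0$, so that $B=1/(1-\gamma x)$. The definitions give

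$$A(x-\gamma)=1-yA,\qquad Bx(x-\gamma)=1-2yB+y^2B,\qquad A-B=y\gamma AB=y(A-1)B .$$

Substituting into (8) and (7),

$$\begin{aligned}y^2f_2(x)&=2y(A-B)+y^2B=y^2(1+2\gamma A)B,\\[4pt] y^3f_1(x)&=(y^2A^2+yA-1)+(1-2yB+y^2B)(1+yB)\\&=y(A-B)+y^2(A^2+B-2B^2)+y^3B^2\\&=y^2(A-B)(A+2B)+y^3B^2\\&=y^3\big(\gamma A^2B+(1+2\gamma A)B^2\big).\end{aligned}$$

Since $1+2\gamma A=(1+\gamma)A$, we get $f_2(x)=\kappa_0$ and $f_1(x)=\kappa_1$. □

### E.2 Proof of Corollary 4

Differentiating $\nabla\mathbb E_\rho[r_t]=\mathbb E_\rho[r_tv_t]$ gives $\nabla^2\mathbb E_\rho[r_t]=\mathbb E_\rho[r_t(v_tv_t^\top+\nabla v_t)]$. By Lemma 1 and Assumption 1, its norm is at most $r_{\max}(G^2+F)(t+1)$ for all θ. Summing against $\gamma^t$ yields $\|\nabla^2J\|\le L$.

Write $J^{(k)}=J(\theta^{(k)})$. Taylor's inequality, unbiasedness and (9) now give

$$\begin{aligned}\mathbb E[J^{(k+1)}-J^{(k)}]&\ge\eta\,\mathbb E\|\nabla J(\theta^{(k)})\|^2-\frac{L\eta^2}2\,\mathbb E\|\widehat G(\theta^{(k)})\|^2\\&\ge\frac{\lambda\eta}2\,\mathbb E\|\nabla J(\theta^{(k)})\|^2-\frac{L\nu\eta^2}{2m}.\end{aligned}$$

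Sum over $0\le k<K$. The left side telescopes to at most Δ, and dividing by $\lambda\eta K/2$ gives (10).

Under (11) we have $L\eta\le1$, so $\lambda\ge1$. Each term on the right of (10) is then at most $\epsilon^2/2$. □
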